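\documentclass[11pt]{article}

\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nzero}{\mathbb{N}_0}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp risk bounds for local tensor-train surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every prediction of a trained quantum learning model consumes quantum resources, which makes a classical surrogate on a patch of inputs attractive. Nair and Ferrie proved a risk bound for tensor-train (TT) surrogates on a cube of radius $r$ in $N$ dimensions. Their bound contains an uncontrolled compression error and requires exponentially many samples in $N$ at every radius. Under the same assumptions, we show that the problem is governed by $t=rN$. From $n$ samples with noise level $\sigma$, drawn from any distribution, a polynomial-time learner finds a TT of bond dimension $\chi$ with risk at most
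\[
E_\star^2+\frac{e^{2t}}{\chi^2}+\frac{e^{2t}}{n}+\frac{\sigma e^{t}}{\sqrt n},
\]
up to logarithms and a polynomial in the Taylor degree. Here $E_\star$ is a one-dimensional extremal quantity that never exceeds the Taylor remainder bound. In high dimension we prove a lower bound that matches all four terms, including the constants in the exponents. Quantum circuits are strictly easier to learn than general smooth targets. When the encoding schedule is known, the constant $2$ in the sample size $e^{2t}$ drops to a value between $0.539$ and $0.663$.
\end{abstract}

\section{Introduction}

A quantum learning model must be run on quantum hardware whenever it is evaluated. A classical surrogate pays this cost once, while data are collected, and answers later queries classically. Schreiber et al.\ \cite{Schreiber} built global surrogates from the Fourier expansion of reuploading models. Shin et al.\ \cite{Shin} learn tensor-train (TT) surrogates from chosen queries when the coefficient tensor is compressible. Lu et al.\ \cite{Lu} obtain nearly optimal sample sizes for uniformly distributed inputs of fixed dimension. For a patch of radius $r$ in $N$ dimensions, Lerch et al.\ \cite{Lerch} estimate derivatives on the device. They reach constant accuracy everywhere when $r=O(1/N)$, and at uniformly random inputs when $r=O(1/\sqrt N)$.

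Our starting point is the local TT surrogate (LTTS) theorem of Nair and Ferrie \cite{NF}. Its learner receives $n$ noisy samples from an arbitrary unknown distribution on the patch. The partial derivatives of the target are bounded by $G$ up to order $p$, and by $G'$ at order $p+1$. At fixed confidence, empirical risk minimization (ERM) over TTs of bond dimension $\chi$ is shown to satisfy
\begin{equation}\label{eq:NF}
R(\hat h)\le\left(\frac{G'(rN)^{p+1}}{(p+1)!}+K^N\varepsilon_{\mathrm{TT}}\right)^2+O\left(M(r)\sqrt{\frac{d\log n}{n}}\right),
\end{equation}
where $K\approx1.51$, $M(r)\ge G^2K^{2N}$ and $d=O(Np\chi^2\log N)$. The compression error $\varepsilon_{\mathrm{TT}}$ is left to be measured. The sample bound carries a factor $K^{4N}$, and the minimization is nonconvex. We remove these three limitations and then show that the resulting bound is essentially the best possible.

Some ingredients are known. Power-series kernels give dimension-free sample bounds when the predictor need not have low rank \cite{SSS}, and our least-squares estimate is an optimistic rate in the sense of \cite{SST}. Fast rates for tensor networks in terms of their parameter count appear in \cite{MN}. Compression in norms weaker than the Frobenius norm is studied in \cite{Budzinskiy} and, with error independent of system size, in \cite{CC}. Sampling $\chi$ monomials, as in Maurey's method and random features \cite{RR,KK}, gives a TT with root-mean-square error of order $\chi^{-1/2}$.

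To reach order $\chi^{-1}$, we randomize the telescoping formula for the tangent space of the TT manifold \cite{LOV}; see \cite{Dektor} for an interpolatory version of that formula. The result is a linear space of low-rank TTs, drawn without knowledge of the target or the input distribution. Our contributions are the analysis of this space, the matching lower bounds, and the exponents for quantum circuits.

\section*{Framework overview}

Write $t=rN$, and take $G=1$ in this overview. The symbols $\lesssim$ and $\gtrsim$ hide logarithms and polynomials in $p$.

\medskip\noindent\textbf{Randomized certificate} (Theorem \ref{thm:cert}).
The random linear space consists of TTs of bond dimension at most $\chi$. For each target and input distribution, with high probability it contains a predictor $h^\circ$ with
\[
\sqrt{R(h^\circ)}\;\lesssim\;\underbrace{E_\star}_{\text{truncation}}+\underbrace{e^t/\chi}_{\text{compression}} .
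\]
No compressibility is assumed, and $E_\star$ is at most the Taylor term in \eqref{eq:NF}.

\medskip\noindent\textbf{Statistical guarantee} (Theorem \ref{thm:upper}).
Least squares over a ball in this space gives
\[
R(\hat h)\;\lesssim\;\mathcal E:=E_\star^2+\frac{e^{2t}}{\chi^2}+\frac{e^{2t}}{n}+\frac{\sigma e^t}{\sqrt n}.
\]
The dimension enters this bound only through $t$.

\medskip\noindent\textbf{Optimality} (Theorem \ref{thm:minimax}).
Suppose that $4\le t\le p$, that $N$ exceeds a polynomial in $p$, and that $n,\chi\le N^{t/100}$. Then every learner has worst-case risk $\gtrsim\min\{1,\mathcal E\}$. For polynomial resources, the critical radius is $\ln\min\{\sqrt n,\chi\}/N$ to leading order.

\medskip\noindent\textbf{Quantum circuits} (Theorem \ref{thm:quantum}).
For circuits of any width and depth with a known encoding schedule, the sample complexity at fixed accuracy lies between $e^{(0.539-o(1))t}$ and $e^{(0.663+o(1))t}$, as $t\to\infty$ and $r\to0$.

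\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Workflow:} Learning a local TT surrogate by linear regression\\[4pt]
\textbf{Input:} Patch $\cB(x_0,r)$, degree $p$, bond dimension $\chi$, bound $G$, samples $(X_i,Y_i)_{i\le n}$\\
\textbf{Output:} A polynomial TT $\hat h$ of bond dimension at most $\chi$\\[4pt]
1.\quad Draw two lists of random multi-indices with Poisson entries.\\
2.\quad Splice prefixes from one list to suffixes from the other to form features (Definition \ref{def:features}).\\
3.\quad Minimize the empirical squared loss over a Euclidean ball of coefficients.\\
4.\quad Write the coefficients into the TT cores (Lemma \ref{lem:rank}).
}}
\end{center}

Throughout, $C$ and $c$ denote positive universal constants, which may change between occurrences. The standard concentration inequalities (F1)--(F4) are stated in Appendix \ref{app}.

\section{Weighted Taylor Model}

We first fix the class of targets, which is that of \cite{NF}.

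\begin{definition}[Patch and target class]\label{def:class}
Let $N\ge2$, $p\ge1$ and $r,G,G'>0$. Put $\cB=\cB(x_0,r)=\{x\in\R^N:\|x-x_0\|_\infty\le r\}$ and $\xi=(x-x_0)/r$. The class $\cS(G,G')$ consists of all $g\in C^{p+1}(\cB)$ that satisfy, on $\cB$,
\[
|\partial^\alpha g|\le G\quad(|\alpha|\le p),\qquad|\partial^\alpha g|\le G'\quad(|\alpha|=p+1).
\]
We write
\[
t:=rN,\qquad e_p(t):=\sum_{k=0}^p\frac{t^k}{k!}\le e^t,\qquad\Lambda:=55\,p^{5/2}\,G\,e_p(t).
\]
\end{definition}

Taylor's remainder bound uses only the highest derivative. The sharp truncation error uses the bounds on all of them.

\begin{definition}[Extrapolation error]
Let $\cU$ be the set of $\varphi\in C^{p+1}[0,t]$ with $|\varphi^{(j)}|\le G$ for $j\le p$ and $|\varphi^{(p+1)}|\le G'$. Define
\[
E_\star:=\sup\{\varphi(t):\varphi\in\cU,\ \varphi(0)=\varphi'(0)=\dots=\varphi^{(p)}(0)=0\}.
\]
\end{definition}

By Taylor's theorem, $E_\star\le\min\{G,\,G't^{p+1}/(p+1)!\}$. If $G'e^t\le G$, the function $G'y^{p+1}/(p+1)!$ shows that the second bound is attained. The next result follows from the classical duality argument of optimal recovery \cite{MR}.

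\begin{theorem}[Weighted truncation error]\label{thm:taylor}
There are real numbers $\tau_0,\dots,\tau_p$, depending only on $p,t,G,G'$, with $|\tau_k|\,t^k/k!\le2e_p(t)$, such that for every $g\in\cS(G,G')$ the polynomial
\[
T(\xi):=\sum_{k=0}^p\tau_kT_k(\xi),\qquad T_k(\xi):=\sum_{|\gamma|=k}\frac{r^k}{\gamma!}\,\partial^\gamma g(x_0)\,\xi^\gamma,
\]
satisfies $|g(x)-T(\xi)|\le E_\star$ on $\cB$.
\end{theorem}

\begin{proof}
The set $\cU$ is the unit ball of a norm on $C^{p+1}[0,t]$. On the subspace where $\varphi(0)=\dots=\varphi^{(p)}(0)=0$, evaluation at $t$ has norm $E_\star$. Extend it to the whole space with the same norm, by the Hahn--Banach theorem. The difference between evaluation at $t$ and this extension vanishes on the subspace, so it is a linear combination of $\varphi(0),\dots,\varphi^{(p)}(0)$. Hence there are $\tau_k$ with
\begin{equation}\label{eq:HB}
\Bigl|\varphi(t)-\sum_{k=0}^p\tau_k\,\varphi^{(k)}(0)\frac{t^k}{k!}\Bigr|\le E_\star\qquad(\varphi\in\cU).
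\end{equation}
For $k\le p$, the function $\varphi(y)=Gy^k/(k!\,e_p(t))$ lies in $\cU$. Since $E_\star\le G$, it gives $|1-\tau_k|\,t^k/k!\le e_p(t)$, and the bound on $\tau_k$ follows.

Finally, take $\varphi(y)=g(x_0+y\xi/N)$. Its $j$-th derivative is an average of $N^j$ partial derivatives of order $j$, each multiplied by a number in $[-1,1]$. Thus $\varphi\in\cU$. Also $\varphi(t)=g(x)$ and $\varphi^{(k)}(0)t^k/k!=T_k(\xi)$, so \eqref{eq:HB} proves the claim.
\end{proof}

\section{Random Embedding Scheme}

Let $\pi_k$ be the Poisson law with mean $k/N$, and let $\Pi_k=\pi_k^{\otimes N}$. With the convention $0^0=1$,
\begin{equation}\label{eq:poisson}
\Pi_k(\gamma)=e^{-k}\,\frac{(k/N)^k}{\gamma!}\qquad(|\gamma|=k).
\end{equation}
Thus $T_k$ can be written as an expectation under $\Pi_k$. We replace $\Pi_k$ by a sparse signed measure whose support is suited to the TT format.

\begin{definition}[Splices]
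For $\alpha,\beta\in\Nzero^N$, a site $i$ and $j\in\Nzero$, the associated splice is
\[
[\alpha,j,\beta]_i:=(\alpha_1,\dots,\alpha_{i-1},\,j,\,\beta_{i+1},\dots,\beta_N).
\]
With $\mathbf 1_\gamma$ denoting the unit mass at $\gamma$, define
\begin{equation}\label{eq:theta}
\theta^k_{\alpha\beta}:=\mathbf 1_\alpha+\sum_{i=1}^N\Bigl(\sum_{j\ge0}\pi_k(j)\,\mathbf 1_{[\alpha,j,\beta]_i}-\mathbf 1_{[\alpha,\alpha_i,\beta]_i}\Bigr).
\end{equation}
\end{definition}

This measure is supported on splices, because $\alpha=[\alpha,\alpha_N,\beta]_N$. It is unbiased as soon as one of its two arguments is random.

\begin{lemma}[Two-sided unbiasedness]\label{lem:theta}
\textup{(i)} For every fixed $\beta$, $\E_{\alpha\sim\Pi_k}\theta^k_{\alpha\beta}=\Pi_k$. For every fixed $\alpha$, $\E_{\beta\sim\Pi_k}\theta^k_{\alpha\beta}=\Pi_k$.

\textup{(ii)} For all $\alpha$ and $\beta$, $\sum_{|\gamma|=k}|\theta^k_{\alpha\beta}(\gamma)|\le4k+3$.
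\end{lemma}

\begin{proof}
(i) If $\alpha\sim\Pi_k$, each bracket in \eqref{eq:theta} has mean zero, and $\mathbf 1_\alpha$ has mean $\Pi_k$. Now fix $\alpha$, let $\beta\sim\Pi_k$, and let $Q_i$ be the law of $(\alpha_1,\dots,\alpha_i,\beta_{i+1},\dots,\beta_N)$. The $i$-th bracket has mean $Q_{i-1}-Q_i$, and $\mathbf 1_\alpha=Q_N$. The sum telescopes to $Q_0=\Pi_k$.

(ii) The $i$-th bracket has $\ell^1$ norm $2(1-\pi_k(\alpha_i))$. If $\alpha_i=0$ this is at most $2k/N$, so these sites contribute at most $2k$ in total. A bracket gives no mass to degree $k$ unless $\alpha_1+\dots+\alpha_{i-1}\le k$. At most $k+1$ sites with $\alpha_i\ne0$ meet this condition, and each contributes at most $2$. The term $\mathbf 1_\alpha$ adds at most $1$.
\end{proof}

\begin{definition}[Spliced feature map]\label{def:features}
Let $m=\lfloor\chi/(2p+2)\rfloor$. For each $k=0,\dots,p$, draw $\alpha^{k,1},\dots,\alpha^{k,m}$ and $\beta^{k,1},\dots,\beta^{k,m}$ from $\Pi_k$, all independently. For $|\gamma|=k\le p$ put
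\[
\theta(\gamma):=\frac1{m^2}\sum_{a,b=1}^m\theta^k_{\alpha^{k,a}\beta^{k,b}}(\gamma),\qquad
\Phi(x)_\gamma:=\Bigl(\frac{|\theta(\gamma)|}{10p^2}\Bigr)^{1/2}\xi^\gamma .
\]
Only coordinates with $\theta(\gamma)\ne0$ are kept, and we write $h_w(x)=\ip{w}{\Phi(x)}$. If $m=0$ there are no features, and the only predictor is $0$.
\end{definition}

There are at most $N(p+1)m^2\le N\chi^2$ features. By Lemma \ref{lem:theta}(ii),
\begin{equation}\label{eq:mass}
\sum_{|\gamma|\le p}|\theta(\gamma)|\le\sum_{k=0}^p(4k+3)\le10p^2,\qquad\text{so}\qquad\|\Phi(x)\|_2\le1\quad\text{on }\cB .
\end{equation}

\section{Tensor-Train (TT) Certificate}

\begin{definition}[TT predictors and risk]
A function $h$ is a TT of bond dimension at most $\chi$ if $h(x)=A_1(\xi_1)\cdots A_N(\xi_N)$, where the cores $A_i$ are matrix-valued functions with at most $\chi$ rows and columns, $A_1$ is a row and $A_N$ is a column. For a distribution $P_X$ on $\cB$, the risk of $h$ is $R(h)=\|h-g\|^2_{L^2(P_X)}$.
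\end{definition}

Our lower bounds allow arbitrary cores. Our learner uses polynomial cores of degree at most $p$, as in \cite{NF}, but does not impose the Frobenius-norm constraint used there.

\begin{lemma}[A linear space of low-rank TTs]\label{lem:rank}
Every $h_w$ is a TT of bond dimension at most $\chi$, with explicit polynomial cores of degree at most $p$.
\end{lemma}

\begin{proof}
List all the sampled multi-indices as $\alpha^1,\dots,\alpha^q$ and $\beta^1,\dots,\beta^q$, where $q=(p+1)m\le\chi/2$. Assign each monomial of $h_w$ to one splice that represents it. This gives $q\times q$ matrices $W_i$ of polynomials of degree at most $p$ with
\[
h_w=\sum_{i=1}^N\sum_{a,b=1}^q\Bigl(\prod_{l<i}\xi_l^{\alpha^a_l}\Bigr)W_i(\xi_i)_{ab}\Bigl(\prod_{l>i}\xi_l^{\beta^b_l}\Bigr)
=\begin{pmatrix}\mathbf e^\top&0\end{pmatrix}\prod_{i=1}^N
\begin{pmatrix}\diag_a(\xi_i^{\alpha^a_i})&W_i(\xi_i)\\0&\diag_b(\xi_i^{\beta^b_i})\end{pmatrix}
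\begin{pmatrix}0\\\mathbf e\end{pmatrix},
\]
where $\mathbf e$ is the all-ones vector. A power above $p$ occurs in no assigned splice, so it can be replaced by zero.
\end{proof}

\begin{theorem}[Certificate error decomposition]\label{thm:cert}
Let $g\in\cS(G,G')$. There is a vector $w^\circ$ with $\|w^\circ\|_2\le\Lambda$, determined by the features and the derivatives of $g$ at $x_0$, with the following property. For each $P_X$ and $\delta\in(0,1)$, with probability at least $1-\delta/8$ over the features, $h^\circ=h_{w^\circ}$ satisfies
\[
\sqrt{R(h^\circ)}\le\underbrace{E_\star}_{\text{truncation}}+\underbrace{\frac{175\,p\,\Lambda\ln(8/\delta)}{\chi}}_{\text{compression}} .
\]
\end{theorem}

\begin{proof}
If $m=0$ then $\chi<4p$, and the claim follows from $R(0)\le G^2$. Assume $m\ge1$, so that $m\ge\chi/(8p)$. For $|\gamma|=k\le p$ let
\[
f_\gamma:=\tau_k\,(et/k)^k\,\partial^\gamma g(x_0),\qquad h^\circ:=\sum_{|\gamma|\le p}\theta(\gamma)f_\gamma\,\xi^\gamma,
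\]
where $(et/k)^k$ means $1$ for $k=0$. Theorem \ref{thm:taylor} and the inequality $k!\le e\sqrt k\,(k/e)^k$ for $k\ge1$ give
\[
|f_\gamma|\le2e\sqrt p\,G\,e_p(t)\le\Lambda/(10p^2).
\]
Hence $h^\circ=h_{w^\circ}$ with $\|w^\circ\|_2^2=10p^2\sum_\gamma|\theta(\gamma)|f_\gamma^2\le\Lambda^2$, by \eqref{eq:mass}.

Consider the following element of $L^2(P_X)$:
\[
D_k(\alpha,\beta):=\sum_{|\gamma|=k}\theta^k_{\alpha\beta}(\gamma)f_\gamma\,\xi^\gamma-\tau_kT_k .
\]
By \eqref{eq:poisson} and Lemma \ref{lem:theta}(i), it has mean zero in either argument when the other is fixed. By Lemma \ref{lem:theta}(ii), its norm is at most $d_k:=2(4k+3)\Lambda/(10p^2)$. Moreover,
\[
h^\circ-T=\sum_{k=0}^p\frac1{m^2}\sum_{a,b=1}^mD_k(\alpha^{k,a},\beta^{k,b}).
\]
Let $s=\ln(8/\delta)>2$. Apply (F1) to the sum over $b$, conditionally on the $\alpha^{k,a}$. Then apply it to the sum over $a$, conditionally on $\beta^{k,1}$. This gives
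\[
\E\Bigl\|\sum_{a,b}D_k(\alpha^{k,a},\beta^{k,b})\Bigr\|^s\le(2\sqrt{sm})^s\,\E\Bigl\|\sum_aD_k(\alpha^{k,a},\beta^{k,1})\Bigr\|^s\le(4sm\,d_k)^s .
\]
Since $\sum_kd_k\le2\Lambda$, we obtain $(\E\|h^\circ-T\|^s)^{1/s}\le8s\Lambda/m\le64sp\Lambda/\chi$. By Markov's inequality, $\|h^\circ-T\|\le64e\,sp\Lambda/\chi$ except with probability $e^{-s}=\delta/8$. Theorem \ref{thm:taylor} completes the proof.
\end{proof}

\begin{remark}[A uniform certificate]
The polynomial $h^\circ-T$ has degree at most $p$. By Markov's inequality for polynomials, its supremum on the cube is at most twice its maximum on the regular grid with $(2Np^2+1)^N$ points. Apply the last estimate of the proof to the point mass at each grid point and take a union bound. With probability at least $1/2$, this gives $\sup_\cB|g-h^\circ|\le E_\star+Cp\Lambda N\ln(2Np)/\chi$.
\end{remark}

\section{Statistical Learning Framework}

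\begin{definition}[Regression model and learner]\label{def:model}
The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d.\ and independent of the features. The input $X_i$ has an unknown law $P_X$ on $\cB$, and $Y_i=g(X_i)+\varepsilon_i$ with $\E[\varepsilon_i\mid X_i]=0$ and $|\varepsilon_i|\le\sigma$. The learner returns $\hat h=h_{\hat w}$, where $\hat w$ minimizes $\sum_i(h_w(X_i)-Y_i)^2$ subject to $\|w\|_2\le\Lambda$.
\end{definition}

This is a convex least-squares problem in at most $N\chi^2$ variables. One singular value decomposition and a bisection on the Lagrange multiplier solve it in time polynomial in $N,p,\chi,n$ and the number of digits required. The learner does not use $G'$, $\sigma$ or the weights $\tau_k$.

\begin{lemma}[Least squares on a ball]\label{lem:erm}
Fix the features. Let $R^*=\min_{\|w\|_2\le\Lambda}R(h_w)$ and $u=\sqrt{\ln(8n/\delta)/n}$. With probability at least $1-\delta/2$,
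\[
R(\hat h)\le\bigl(\sqrt{R^*}+C\Lambda u\bigr)^2+C\Lambda\sigma u .
\]
\end{lemma}

\begin{proof}
We always have $R(\hat h)\le4\Lambda^2$, so we may assume $\zeta:=40u^2\le1$. Let $\Sigma=\E\Phi(X)\Phi(X)^\top$, and let $\hat\Sigma$ be its empirical version.

We first compare these matrices. Put $A=(\Sigma+\zeta I)^{-1/2}$ and $M_i=A(\Sigma-\Phi(X_i)\Phi(X_i)^\top)A$. Then
\[
\E M_i=0,\qquad M_i\preceq I,\qquad\sum_i\E M_i^2\preceq(n/\zeta)A\Sigma A .
\]
The last matrix has norm at most $n/\zeta$ and trace at most $n/\zeta^2$. Raising its top eigenvalue to $n/\zeta$ gives a matrix $V$ with $\|V\|=n/\zeta$ and $\Tr V/\|V\|\le1+1/\zeta\le n$. By (F3) with $y=n/2$, we have $\sum_iM_i\preceq(n/2)I$ except with probability $4ne^{-n\zeta/10}\le\delta/4$. On this event,
\begin{equation}\label{eq:cov}
\Sigma-2\hat\Sigma\preceq\zeta I .
\end{equation}

Let $w^*$ attain $R^*$, and set $Z_i=(h_{w^*}(X_i)-Y_i)\Phi(X_i)$, with average $\bar Z$. We have $\|Z_i\|\le2\Lambda+\sigma$ and $\E\|Z_i\|^2\le R^*+\sigma^2$. By (F2) and $u\le1$, except with probability $\delta/4$,
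\begin{equation}\label{eq:grad}
\|\bar Z-\E Z_1\|\le C(\sqrt{R^*}+\sigma)u+C\Lambda u^2 .
\end{equation}
Put $v=\hat w-w^*$. Since the noise is conditionally centered, $R(\hat h)-R^*=v^\top\Sigma v+2\ip v{\E Z_1}$. First-order optimality of $\hat w$ on the ball gives $2v^\top\hat\Sigma v+2\ip v{\bar Z}\le0$. Subtracting,
\[
R(\hat h)-R^*\le v^\top(\Sigma-2\hat\Sigma)v+2\|v\|\,\|\bar Z-\E Z_1\| .
\]
Now use $\|v\|\le2\Lambda$, \eqref{eq:cov} and \eqref{eq:grad}.
\end{proof}

\begin{theorem}[Dimension-free LTTS guarantee]\label{thm:upper}
Let $g\in\cS(G,G')$, $\chi\ge1$ and $\delta\in(0,1)$, and let $\hat h$ be as in Definition \ref{def:model}. Recall that $\Lambda\le55p^{5/2}Ge^{rN}$. Then $\hat h$ is a TT of bond dimension at most $\chi$, and the following hold with probability at least $1-\delta$.

\textbf{(i) Risk bound.}
\[
R(\hat h)\le\left(E_\star+C\Lambda\,\frac{p\ln(8/\delta)}{\chi}+C\Lambda\sqrt{\frac{\ln(8n/\delta)}n}\right)^2+C\Lambda\sigma\sqrt{\frac{\ln(8n/\delta)}n}.
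\]

\textbf{(ii) Bond dimension and sample complexity.} For $\eta>0$, we have $R(\hat h)\le2E_\star^2+\eta$ whenever
\[
\chi\ge\frac{Cp\Lambda\ln(8/\delta)}{\sqrt\eta},\qquad n\ge C\Lambda^2\Bigl(\frac1\eta+\frac{\sigma^2}{\eta^2}\Bigr)\ln\frac{8n}\delta .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:rank} bounds the bond dimension. For (i), use $R^*\le R(h^\circ)$ in Lemma \ref{lem:erm} and apply Theorem \ref{thm:cert}. Part (ii) follows from (i).
\end{proof}

\section{Minimax Lower Bounds}

We now show that each term in Theorem \ref{thm:upper} is necessary. By scaling we may take $G=1$, and $G'>0$ remains arbitrary.

\begin{definition}[Minimax risk and high-dimensional regime]\label{def:regime}
Let $\mathfrak R=\inf\sup\E R(\hat h)$. The infimum is over all randomized learners that receive $n$ samples and return a TT of bond dimension at most $\chi$. The supremum is over $g\in\cS(1,G')$ and all input and noise laws allowed by Definition \ref{def:model}. Throughout this section we assume
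\[
4\le t\le p,\qquad N\ge C_0p^{16},\qquad1\le n,\chi\le N^{t/100},\qquad0\le\sigma\le2,
\]
where $C_0$ is a sufficiently large universal constant.
\end{definition}

Put $\mu=N^{-1/4}\le p^{-4}$. If $N/3\le d\le N$ and $M\le N^p$, there are vectors
\begin{equation}\label{eq:code}
z^1,\dots,z^M\in\{\pm1\}^d\qquad\text{with}\qquad|\ip{z^a}{z^b}|\le\mu d\quad(a\ne b).
\end{equation}
Indeed, by Hoeffding's inequality, random vectors fail with probability at most $N^{2p}e^{-\sqrt N/6}<1$.

\subsection{Two families of hard targets}

\begin{lemma}[Interpolation at the truncation scale]\label{lem:bumps}
There are $2n$ points $x^a\in\cB$ and a number $\epsilon\ge E_\star/(16(p+1)^2)$ such that for every $s\in\{\pm1\}^{2n}$, some $g\in\cS(1,G')$ satisfies $g(x^a)=\epsilon s_a$ for all $a$.
\end{lemma}

\begin{proof}
Choose $\varphi$ in the definition of $E_\star$ with $\varphi(t)\ge2E_\star/3$, and extend it by zero to $y<0$. Its $p$-th derivative is then $G'$-Lipschitz. Let $\bar\varphi(y)$ be its average over a sufficiently short interval, of fixed length, ending at $y$. Then $\bar\varphi\in C^{p+1}(-\infty,t]$ obeys the same derivative bounds, vanishes for $y\le0$, and satisfies $\bar\varphi(t)\ge E_\star/2$.

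Take \eqref{eq:code} with $d=N$ and $M=2n$. Put $\vartheta=1/(p+1)$ and
\[
x^a=x_0+rz^a,\qquad u_a=\frac{\ip{z^a}\xi}N,\qquad g_a=(1-\vartheta)^{p+1}\,\bar\varphi\Bigl(t\,\frac{u_a-\vartheta}{1-\vartheta}\Bigr).
\]
Since $\partial u_a/\partial x_i=\pm1/t$, each $g_a$ lies in $\cS(1,G')$. It vanishes, together with its derivatives, wherever $u_a\le\vartheta$.

Suppose that $J\ge1$ indices satisfy $u_a>\vartheta$ at some point. Summing over them and applying Cauchy--Schwarz gives $J\vartheta\le\sqrt{J+J^2\mu}$. As $\mu\le\vartheta^2/2$, this forces $J\le2(p+1)^2$. Therefore $g=\sum_as_ag_a/(2(p+1)^2)$ lies in $\cS(1,G')$. Finally, $g_b(x^a)=0$ for $b\ne a$, and $g_a(x^a)=(1-\vartheta)^{p+1}\bar\varphi(t)\ge E_\star/8$.
\end{proof}

The second family accounts for the factor $e^t$. It plants a random matrix across the middle bond.

\begin{lemma}[Interpolation of random sign matrices]\label{lem:matrix}
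Let $1\le M\le N^{t/60}/2$ and
\[
\epsilon_M:=\frac{c}{p^4\sqrt{\ln N}}\min\Bigl\{1,\frac{e^t}M\Bigr\}.
\]
There are $M^2$ points $x^{ab}\in\cB$, whose first $\lfloor N/2\rfloor$ coordinates depend only on $a$ and whose other coordinates depend only on $b$, with the following property. For at least $99\%$ of the matrices $S\in\{\pm1\}^{M\times M}$ and every $\epsilon\in[0,\epsilon_M]$, some $g\in\cS(1,G')$ satisfies $g(x^{ab})=\epsilon S_{ab}$ for all $a,b$.
\end{lemma}

\begin{proof}
Let $d=\lfloor N/2\rfloor$, $k=\lfloor rd\rfloor$ and $\kappa_j=(rd)^j/j!$. Then $t/5\le k\le p/2$ and $\kappa_j\le\kappa_k$ for all $j$. Stirling's formula gives $\kappa_k^2\ge ce^t/t$. Let $\xi_L$ and $\xi_R$ be the first and second groups of $d$ coordinates. If $N$ is odd, the last coordinate is ignored and is set to zero at all the points. With the vectors \eqref{eq:code}, let $x^{ab}$ be the point with $(\xi_L,\xi_R)=(z^a,z^b)$. For a real $M\times M$ matrix $A$ define
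\[
u_a=\frac{\ip{z^a}{\xi_L}}d,\qquad v_b=\frac{\ip{z^b}{\xi_R}}d,\qquad g_A=\sum_{a,b}A_{ab}\,u_a^kv_b^k .
\]
This polynomial has degree at most $p$, so its derivatives of order $p+1$ vanish. Let $\alpha$ and $\beta$ be multi-indices on the two groups. The derivative $\partial_x^{(\alpha,\beta)}g_A$ vanishes unless $j=k-|\alpha|$ and $j'=k-|\beta|$ are nonnegative, and in that case
\begin{equation}\label{eq:deriv}
\partial_x^{(\alpha,\beta)}g_A=\frac{\kappa_j\kappa_{j'}}{\kappa_k^2}\sum_{a,b}A_{ab}\,(z^a)^\alpha(z^b)^\beta\,u_a^jv_b^{j'} .
\end{equation}

\emph{Derivatives for random signs.} Let $\hat z^a=z^a/\sqrt d$, and consider the unit vectors
\[
y_{ab}=(\hat z^a)^{\otimes\lfloor j/2\rfloor}\otimes(\hat z^b)^{\otimes\lfloor j'/2\rfloor},\qquad
y'_{ab}=(\hat z^a)^{\otimes\lceil j/2\rceil}\otimes(\hat z^b)^{\otimes\lceil j'/2\rceil}.
\]
For $A=S$, the sum in \eqref{eq:deriv} is the bilinear form of the matrix
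\[
Z_{\alpha\beta}=\sum_{a,b}S_{ab}\,(z^a)^\alpha(z^b)^\beta\,y_{ab}(y'_{ab})^\top,
\]
evaluated at the corresponding tensor products of $\xi_L/\sqrt d$ and $\xi_R/\sqrt d$. These have norm at most $1$, so the sum has modulus at most $\|Z_{\alpha\beta}\|$ everywhere on the patch.

By its absolute row sums, the Gram matrix of the vectors $(\hat z^a)^{\otimes i}$ has norm at most $1+M\mu^i$. The variance parameter of $Z_{\alpha\beta}$ in (F4) is therefore at most $V_jV_{j'}$, where $V_j=1+M\mu^{\lfloor j/2\rfloor}$. There are at most $N^p$ pairs $(\alpha,\beta)$, and each matrix has at most $N^p$ rows and columns. By (F4) and a union bound, for at least $99\%$ of all $S$,
\[
\|Z_{\alpha\beta}\|\le C\sqrt{V_jV_{j'}\,p\ln N}\qquad\text{for all }\alpha,\beta .
\]
Since $\kappa_j\le p^j$ and $\mu\le p^{-4}$, we have
\[
\kappa_j\sqrt{V_j}\le\kappa_k+\sqrt M\,p^{\,j-2\lfloor j/2\rfloor}\le\kappa_k+p\sqrt M .
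\]
For these $S$, the function $g_S$ and all its derivatives are thus bounded on $\cB$ by
\begin{equation}\label{eq:gS}
C\sqrt{p\ln N}\,\bigl(1+p\sqrt M/\kappa_k\bigr)^2\le Cp^4\sqrt{\ln N}\,\max\{1,Me^{-t}\}.
\end{equation}

\emph{Exact interpolation.} Let $\Gamma_{ab}=\ip{\hat z^a}{\hat z^b}^k$, so that $g_A(x^{ab})=(\Gamma A\Gamma)_{ab}$. The symmetric matrix $\Gamma-I$ has absolute row sums at most $\zeta=M\mu^k$. Our bounds on $M$ and $k$ give $4M^2\zeta\le1$. Put $A=\Gamma^{-1}S\Gamma^{-1}$. By the Neumann series,
\[
|A_{ab}-S_{ab}|\le(1-\zeta)^{-2}-1\le4\zeta,\qquad\text{so}\qquad\sum_{a,b}|A_{ab}-S_{ab}|\le1 .
\]
By \eqref{eq:deriv}, $g_A-g_S$ and all its derivatives are bounded by $1$. Hence $g_A$ also obeys the final bound in \eqref{eq:gS}, and $g=\epsilon g_A$ has the required properties.
\end{proof}

\subsection{Sharp LTTS guarantee: minimax risk and critical radius}

Combining these families with Theorem \ref{thm:upper} gives our main result.

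\begin{theorem}[Minimax risk of local TT surrogates]\label{thm:minimax}
In the regime of Definition \ref{def:regime}, let
\[
\mathcal E=\underbrace{E_\star^2}_{\text{truncation}}+\underbrace{\frac{e^{2rN}}{\chi^2}}_{\text{compression}}+\underbrace{\frac{e^{2rN}}n+\frac{\sigma e^{rN}}{\sqrt n}}_{\text{estimation}} .
\]
Then
\[
\frac{c}{p^8\ln N}\,\min\{1,\mathcal E\}\;\le\;\mathfrak R\;\le\;Cp^7\ln^2(4n)\,\min\{1,\mathcal E\}.
\]
The upper bound is achieved in polynomial time.
\end{theorem}

\begin{proof}
If $\mathcal E\ge1$, the zero predictor gives the upper bound. Otherwise apply Theorem \ref{thm:upper} with $\delta=1/(2n)$, and use $R(\hat h)\le4\Lambda^2$ on the exceptional event.

For the lower bound it suffices to treat the four terms separately. In each case $P_X$ is uniform on the points of Lemma \ref{lem:bumps} or Lemma \ref{lem:matrix}. Every $M$ used below is at most $C\max\{n,\chi\}$, which is at most $N^{t/60}/2$ when $C_0$ is large.

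\emph{Truncation.} Use Lemma \ref{lem:bumps} with uniformly random signs and no noise. Each point is absent from the sample with probability at least $1/2$, and its sign is then independent of the data. The average risk is at least $\epsilon^2/2\ge cE_\star^2/p^4$.

\emph{Compression.} At least half of all $M\times M$ sign matrices satisfy $\|S\|\le C_1\sqrt M$, for a universal constant $C_1$ \cite[Thm.~4.4.5]{Vershynin}. Take $M=\lceil2C_1^2\chi\rceil$, and choose such an $S$ that Lemma \ref{lem:matrix} realizes with $\epsilon=\epsilon_M$. If $h$ has bond dimension at most $\chi$, the matrix $(h(x^{ab}))$ has rank at most $\chi$. The Eckart--Young theorem gives
\[
R(h)\ge\frac{\epsilon_M^2}{M^2}\bigl(M^2-\chi\|S\|^2\bigr)\ge\frac{\epsilon_M^2}2 .
\]

For the two estimation terms, draw $S$ uniformly and let the labels at $x^{ab}$ have mean $\epsilon S_{ab}$, where $\epsilon\le\epsilon_M$. Let $F\in[0,1]$ be the fraction of entries at which the sign of $\hat h(x^{ab})$ differs from $S_{ab}$. If $\E F\ge1/4$, then the matrices realized by Lemma \ref{lem:matrix} contribute at least $0.24$ to this expectation. For them $R(\hat h)\ge\epsilon^2F$, so $\mathfrak R\ge\epsilon^2/5$.

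\emph{Estimation without noise.} Take $M=\lceil\sqrt{2n}\rceil$, $\epsilon=\epsilon_M$ and exact labels. Each entry is unobserved with probability at least $1/2$, so $\E F\ge1/4$.

\emph{Estimation with noise.} If $\sigma\le e^t/\sqrt n$, the fourth term is at most the third. Otherwise take
\[
M=\bigl\lfloor(e^t\sqrt n/\sigma)^{1/2}\bigr\rfloor\in[1,\sqrt n],\qquad\epsilon=\min\Bigl\{\epsilon_M,\frac{\sigma M}{5\sqrt n}\Bigr\}\le\frac\sigma5 .
\]
Let the labels take the values $\pm\sigma/2$, so that the noise is at most $\sigma$. We use Assouad's argument. With $\varrho=2\epsilon/\sigma\le2/5$, the sample laws for two matrices that differ in one entry have relative entropy
\[
\frac n{M^2}\,\varrho\ln\frac{1+\varrho}{1-\varrho}\le\frac{9n\epsilon^2}{M^2\sigma^2}<\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Each sign is therefore guessed wrongly with probability at least $1/4$, and $\E F\ge1/4$. Finally, $\epsilon^2\ge c\min\{1,\sigma e^t/\sqrt n\}/(p^8\ln N)$.
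\end{proof}

\begin{corollary}[Critical patch radius]
Let $G=G'=\sigma=1$, and fix $a,b,\kappa>0$. Take $n=\lceil N^a\rceil$, $\chi=\lceil N^b\rceil$, $p=\lceil\ln^2N\rceil$ and $r=\kappa\ln N/N$. As $N\to\infty$,
\[
\mathfrak R=N^{-\max\{0,\;\min(a/2-\kappa,\;2b-2\kappa)\}+o(1)} .
\]
In particular, polynomially small risk is achievable if and only if $\kappa<\min\{a/2,b\}$.
\end{corollary}

\begin{proof}
The conditions of Definition \ref{def:regime} hold for large $N$. The term $E_\star\le(et/(p+1))^{p+1}$ decays faster than every power of $N$. Also $e^{2t}/n\le e^t/\sqrt n$ whenever the latter is at most $1$. Now apply Theorem \ref{thm:minimax}.
\end{proof}

\section{Application to Quantum Learning Models}

\begin{definition}[Circuits with a known encoding schedule]
A schedule is a list of coordinates $j_1,\dots,j_L$ and weights $\omega_1,\dots,\omega_L>0$ such that $\sum_{l:j_l=j}\omega_l=1$ for every coordinate $j$. The class $\cQ$ consists of all functions
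\[
g(x)=\ip{\psi(x)}{O\psi(x)},\qquad\psi(x)=U_Le^{-ix_{j_L}H_L}\cdots U_1e^{-ix_{j_1}H_1}\psi_0,
\]
on Hilbert spaces of any finite dimension. Here $\psi_0$ is a unit vector, the $U_l$ are unitary, and $O$ and $H_l$ are Hermitian with $\|O\|\le1$ and $\|H_l\|\le\omega_l/2$.
\end{definition}

One Pauli rotation per coordinate fits this normalization, and reuploading fits after rescaling $x$. Differentiating in $x_j$ inserts a generator on one side of $O$, and the norms of the available generators sum to at most $1$. Hence $|\partial^\alpha g|\le1$ for every $\alpha$. Theorem \ref{thm:upper} with $p=O(t)$ therefore gives any fixed accuracy from $e^{(2+o(1))t}$ samples, as $t\to\infty$. Theorem \ref{thm:minimax} concerns general smooth targets, and circuits allow a smaller exponent.

The proof bounds the entanglement between the circuit and a register that indexes the sample. The relevant constant is
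\[
\lambda:=\max_{v>0}\frac v{\cosh v}=0.6627\ldots,
\]
which is known from the entangling capacity of product Hamiltonians \cite{Dur,Childs}. Step 1 below adapts that computation to R\'enyi entropies, whose growth under general interactions was bounded by Kim et al.\ \cite{Kim}. Banchi et al.\ \cite{Banchi} related R\'enyi entropy to generalization for a fixed state embedding, and Caro et al.\ \cite{Caro} bounded generalization by counting frequencies. Here the embedding is unknown, which is the purpose of Step 2.

\begin{theorem}[Sample exponent for quantum models]\label{thm:quantum}
Fix $\eta\in(0,1/16]$ and $\delta\in(0,1/2]$. Let $n_\cQ$ be the least sample size with which a learner that knows the schedule attains $R(\hat h)\le\eta$ with probability at least $1-\delta$, for all $g\in\cQ$, all $P_X$ on $\cB$ and all unbiased labels in $[-1,1]$. The following hold uniformly over schedules.

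\textup{(i)} For $t\ge1$, $\ln n_\cQ\le\lambda t+O_{\eta,\delta}(t^{1/3})$. A learner achieving this bound can return a TT of bond dimension at most $C_{\eta,\delta}\,t^{7/2}e^t$.

\textup{(ii)} As $t\to\infty$ and $r\to0$, $\ln n_\cQ\ge(0.539-o(1))\,t$.
\end{theorem}

\begin{proof}
Absorb $x_0$ into the $U_l$, so that $x_0=0$.

(i) Fix $x^1,\dots,x^n\in\cB$ and $\epsilon\in(0,1)$. For a circuit in the class, let $\Psi=n^{-1/2}\sum_ae_a\otimes\psi(x^a)$, and let $\rho$ be its reduced state on $\mathbb C^n$.

\emph{Step 1: each $\rho$ is nearly of low rank.} Let $b\in(0,1]$ and $s=b/(1+b)$. Before any gate is applied, $\rho$ is pure, and the $U_l$ do not change it. The $l$-th encoding gate is the evolution $e^{-iyA\otimes H_l}$ for $0\le y\le1$, where $A=\diag_a(x^a_{j_l})$ has norm at most $r$.

By Rellich's theorem, the eigenvalues $\rho_j$ and eigenvectors $u_j$ of $\rho$ can be chosen analytic in $y$. Discard the eigenvalues that vanish identically. The others are positive at all but finitely many times. At the remaining times write $\Psi=\sum_j\sqrt{\rho_j}\,u_j\otimes v_j$, with the $v_j$ orthonormal. Then
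\[
\dot\rho_j=2\sum_k\sqrt{\rho_j\rho_k}\,J_{jk},\qquad J_{jk}=\operatorname{Im}\bigl(\ip{u_j}{Au_k}\ip{v_j}{H_lv_k}\bigr).
\]
The matrix $J$ is antisymmetric, and $\sum_k|J_{jk}|\le r\omega_l/2$ by Cauchy--Schwarz. With $v=\frac{1-s}2|\ln(\rho_j/\rho_k)|$, the inequality $\sinh(bv)\le bv+b^3\sinh v$ gives
\[
\frac{\sqrt{\rho_j\rho_k}\,|\rho_j^{-s}-\rho_k^{-s}|}{\rho_j^{1-s}+\rho_k^{1-s}}=\frac{\sinh(bv)}{\cosh v}\le b(\lambda+b^2).
\]
Since $(1-s)b=s$, it follows that
\[
\frac d{dy}\Tr\rho^{1-s}=(1-s)\sum_{j,k}J_{jk}\sqrt{\rho_j\rho_k}\,(\rho_j^{-s}-\rho_k^{-s})\le s(\lambda+b^2)\,r\omega_l\Tr\rho^{1-s}.
\]
As $\sum_lr\omega_l=t$, the final state satisfies $\Tr\rho^{1-s}\le Z:=e^{s(\lambda+b^2)t}$. Order its eigenvalues decreasingly. For an integer $D\ge1$ we have $\rho_D^{1-s}\le Z/D$, so
\[
\sum_{j>D}\rho_j\le\rho_D^sZ\le\bigl(e^{(\lambda+b^2)t}/D\bigr)^b .
\]
Take $b=t^{-1/3}$ and $D=\lceil e^{(\lambda+b^2)t}\epsilon^{-2/b}\rceil$. Then the tail is at most $\epsilon^2$, and $\ln D=\lambda t+O_\epsilon(t^{1/3})$.

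\emph{Step 2: one operator serves all circuits.} The set of attainable $\rho$ is convex, because circuits with the same schedule can be combined by direct sum. By Step 1, each $\rho$ satisfies $\Tr P\rho\ge1-\epsilon^2$ for some $P$ in the compact convex set $\{0\preceq P\preceq I,\ \Tr P\le D\}$. By the minimax theorem, a single $P$ in this set works for all $\rho$. In particular, $\|((I-P)\otimes I)\Psi\|\le\epsilon$ for every circuit.

\emph{Step 3: Rademacher complexity.} Put $\vartheta=\epsilon^2/(2\ln(2n))$. At most $D/\vartheta$ indices have $P_{aa}>\vartheta$. For random signs $s_a$, let $S=\sum s_ae_ae_a^*$, summed over the other indices. For every $g\in\cQ$,
\[
\frac1n\sum_as_ag(x^a)\le\frac D{\vartheta n}+\ip\Psi{(S\otimes O)\Psi}\le\frac D{\vartheta n}+\|PSP\|+2\epsilon .
\]
The variance parameter of $PSP$ is $\|\sum(P^2)_{aa}Pe_ae_a^*P\|\le\vartheta$, with the sum over the same indices as in $S$. Thus $\E\|PSP\|\le\epsilon$ by (F4). The Rademacher complexity of $\cQ$ is therefore at most $4\epsilon$ once $n\ge2D\ln(2n)/\epsilon^3$.

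The squared loss on $[-1,1]$ is bounded by $4$ and is $4$-Lipschitz. Let $\tilde g\in\cQ$ minimize the empirical risk to within $\epsilon$. By contraction and the Rademacher generalization bound \cite{Mohri}, $R(\tilde g)\le C(\epsilon+\sqrt{\ln(4/\delta)/n})$ with probability at least $1-\delta/2$. Taking $\epsilon=c\eta$ and $n=O_{\eta,\delta}(D\ln D)$ makes this at most $\eta/4$.

Finally, apply Theorem \ref{thm:cert} to the known function $\tilde g$, with $p=O_\eta(t)$ and $\chi=O_{\eta,\delta}(t^{7/2}e^t)$. This needs no further samples. With probability at least $1-\delta/8$ it gives a TT within $\sqrt\eta/2$ of $\tilde g$ in $L^2(P_X)$.

(ii) Form $k=\lfloor N/q\rfloor=(1-o(1))t$ blocks of $q=\lceil1/r\rceil$ coordinates, with one qubit per block. Let $H_l$ be $\omega_l/2$ times the Pauli $Y$ operator on the qubit whose block contains $j_l$, and let $H_l=0$ for leftover coordinates. Take $U_l=I$ and $\psi_0=|0\rangle^{\otimes k}$. Inputs that are constant and equal to $\pm1/q$ on each block prepare the states
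\[
\bigotimes_{j=1}^k\bigl(\cos\tfrac12\,|0\rangle\pm\sin\tfrac12\,|1\rangle\bigr).
\]
The equal mixture of the two one-qubit states has eigenvalues $\cos^2\frac12$ and $\sin^2\frac12$, and entropy $0.53909\ldots$ nats. By the pure-state coding theorem \cite{HJSWW}, every smaller rate is achievable with vanishing maximal error. So for large $k$ there are $M\ge e^{0.539k}$ such inputs $x^a$, and a measurement $(F_a)$ that identifies each with probability at least $3/4$.

For $s\in\{\pm1\}^M$, the observable $O=\sum_as_aF_a$ defines $g_s\in\cQ$ with $s_ag_s(x^a)\ge1/2$. Let $s$ be uniform, let $P_X$ be uniform on the $x^a$, and let the labels take the values $\pm1$. A predictor with risk at most $1/16$ has sign $s_a$ at three quarters or more of the points. For a fixed predictor, this has probability at most $e^{-M/8}$ over $s$. The sample inputs and the learner's random seed are independent of $s$, and given them there are at most $2^n$ possible outputs. The success probability is thus at most $2^ne^{-M/8}$, which forces $n\ge M/(8\ln2)-1$.
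\end{proof}

\section{Discussion}

In high dimension, each of the three error sources of a local TT surrogate is now determined up to logarithms and a polynomial in $p$:
\begin{itemize}
\item \emph{Truncation} contributes $E_\star^2$ to the risk;
\item \emph{Compression} contributes $e^{2rN}/\chi^2$;
\item \emph{Estimation} contributes $e^{2rN}/n+\sigma e^{rN}/\sqrt n$.
\end{itemize}
The factor $K^{4N}$ in the sample bound of \cite{NF} is therefore avoidable, while $e^{2rN}$ is forced by the assumptions. The bond dimension needed is about the square root of the noiseless sample size, and one linear regression suffices to fit the surrogate.

These are worst-case statements. A particular target may have a Taylor tensor of much lower rank, which the term $\varepsilon_{\mathrm{TT}}$ in \eqref{eq:NF} detects and our bound does not. A particular input distribution, such as the uniform one, may allow larger patches \cite{Lerch}. We have not optimized the powers of $p$ or the condition $N\ge C_0p^{16}$. For quantum circuits, the exact exponent between $0.539$ and $0.663$ remains open, and we claim no running-time bound for the learner of Theorem \ref{thm:quantum}.

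\appendix
\section{Appendix: Concentration Inequalities}\label{app}

\noindent\textbf{(F1) Moments of Hilbert-space sums.} If $Z_1,\dots,Z_m$ are i.i.d.\ centered vectors in a Hilbert space and $s\ge2$, then
\[
\E\Bigl\|\sum_iZ_i\Bigr\|^s\le(2\sqrt{sm})^s\,\E\|Z_1\|^s .
\]
This follows from symmetrization, the Khintchine--Kahane inequality with constant $\sqrt{s-1}$ \cite[Ch.~1]{dlPG}, and Minkowski's inequality.

\medskip\noindent\textbf{(F2) Vector Bernstein inequality} \cite{Pinelis}. If $Z_1,\dots,Z_n$ are i.i.d.\ vectors in a Hilbert space with $\|Z_i\|\le b$, then with probability at least $1-\delta$,
\[
\Bigl\|\frac1n\sum_iZ_i-\E Z_1\Bigr\|\le C\sqrt{\frac{\E\|Z_1\|^2\ln(2/\delta)}n}+\frac{Cb\ln(2/\delta)}n .
\]

\medskip\noindent\textbf{(F3) Matrix Bernstein inequality with intrinsic dimension} \cite[Thm.~7.7.1]{Tropp}. Let $M_i$ be independent centered Hermitian matrices with $M_i\preceq I$ and $\sum_i\E M_i^2\preceq V$. For $y\ge\sqrt{\|V\|}+1/3$,
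\[
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_iM_i\Bigr)\ge y\Bigr]\le\frac{4\Tr V}{\|V\|}\exp\Bigl(-\frac{y^2/2}{\|V\|+y/3}\Bigr).
\]

\medskip\noindent\textbf{(F4) Matrix Rademacher series} \cite[Thm.~4.1.1]{Tropp}. Let $A_i$ be fixed $d_1\times d_2$ matrices, let $s_i$ be independent uniform signs, and put $Z=\sum_is_iA_i$. With variance parameter $v=\max\{\|\sum_iA_iA_i^*\|,\|\sum_iA_i^*A_i\|\}$, for all $y\ge0$,
\[
\Pr[\|Z\|\ge y]\le(d_1+d_2)e^{-y^2/(2v)},\qquad\E\|Z\|\le\sqrt{2v\ln(d_1+d_2)} .
\]

\end{document}
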